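# The Gaussian Width Governs Constraint Violation in Online Convex Optimization with Adversarial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained online convex optimization (COCO), a learner commits to an action before seeing the cost and the constraint of the round. Sinha and Vaze obtained $O(\sqrt T)$ regret with $O(\sqrt T\log T)$ cumulative constraint violation (CCV). We keep their assumptions and their regret bound, and reduce the CCV to $O(w\log^{3/2}T)$, where $w$ is the Gaussian width of the decision set. This bound does not involve the dimension $d$. A sharper form of it is minimax optimal up to a universal constant, jointly in the width, diameter, dimension and horizon, whenever $d\ge\ln^3T$. For $T\ge d$, the width is also a lower bound on every individual decision set, up to a factor $\log^2 d$. On the probability simplex, we obtain $O(\log^2T)$ CCV in every dimension, which is optimal in high dimension. Our basic policy averages randomly perturbed projections and shrinks its step size whenever it violates a constraint.

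## 1 Introduction

Online convex optimization (OCO) is a game of $T$ rounds. On round $t$, a policy picks $x_t$ from a convex set $\mathcal X\subset\mathbb R^d$ and then learns a convex cost $f_t$. In the constrained version, COCO, it also learns a convex constraint $g_t(x)\le0$. Both functions may be chosen by an adaptive adversary. Let $\mathcal X^\star$ be the set of points of $\mathcal X$ that satisfy all the constraints. The policy tries to control two quantities:
$$
\mathrm{Regret}_t=\sup_{x^\star\in\mathcal X^\star}\sum_{i=1}^t\big(f_i(x_i)-f_i(x^\star)\big),\qquad \mathrm{CCV}_T=\sum_{t=1}^T\big(g_t(x_t)\big)^+ .
$$
For $G$-Lipschitz functions on a set of diameter $D$, Sinha and Vaze (2024, Theorem 1) proved
$$
\mathrm{Regret}_t\le2GD(\sqrt t+1),\qquad \mathrm{CCV}_T=O(GD\sqrt T\log T).
$$

The diameter is the right parameter for regret, since a segment of length $D$ already forces $\Omega(GD\sqrt T)$. We show that the right parameter for violation is the *Gaussian width*
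$$
w(\mathcal X)=\mathbb E\max_{x\in\mathcal X}\langle Z,x\rangle,\qquad Z\sim N(0,I_d).
$$
It can be small in very high dimension. A polytope with $N$ vertices has width $O(D\sqrt{\log N})$, and an ellipsoid with semi-axes $a_i$ has width at most $(\sum_i a_i^2)^{1/2}$.

### 1.1 Related Work

**Lyapunov and primal-dual policies.** Guo et al. (2022) obtained $O(T^{3/4})$ CCV without Slater's condition. Sinha and Vaze (2024) reached $O(\sqrt T\log T)$ using an exponential Lyapunov function and a regret decomposition inequality. We use both ideas. Sinha and Vaze (2025) reduced the CCV further at the price of larger regret.

**Geometric policies.** Vaze and Sinha (2025) projected onto the intersection of past constraints and proved instance-dependent bounds. Balasundaram et al. (2026) broke the $\sqrt T$ barrier in the plane. Sarkar and Sinha (2026) obtained $O(\sqrt T)$ CCV with a dimension-dependent constant. Sarkar and Chakrabartty (2026) replaced that constant by the competitive ratio $\rho_d$ of nested convex body chasing, and asked for the best joint dependence on dimension, regret and violation. Chen et al. (2026) proved that $\rho_d=\Theta(\sqrt d)$. Table 1 collects these bounds.

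**Smoothing and chasing.** Bubeck et al. (2020) used the mean width to bound the movement of the Steiner point along nested sets. Martínez-Rubio and Guzmán (2026), as described by Chen et al., chase nested sets by averaging regularized minimizers under Gaussian noise. This combines two smoothing operations of Abernethy et al. (2014). Our Lemma 1 uses the same smoothing, and its integration by parts is close to an argument of Chen et al. These chasing results carry no regret guarantee. Our Lemma 2 applies the classical centre-of-gravity argument to a tilted Wills functional (Hadwiger, 1975).

| Reference | Regret | CCV | Scope |
|---|---|---|---|
| Guo et al. (2022) | $O(\sqrt T)$ | $O(T^{3/4})$ | any set |
| Sinha and Vaze (2024) | $O(\sqrt T)$ | $O(\sqrt T\log T)$ | any set |
| Sinha and Vaze (2025) | $\tilde O(\sqrt{dT}+T^\beta)$ | $\tilde O(dT^{1-\beta})$ | $0\le\beta\le1$ |
| Balasundaram et al. (2026) | $O(\sqrt T)$ | $O(T^{1/3})$ | $d=2$ |
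| Sarkar and Chakrabartty (2026) | $O(\rho_d\sqrt T)$ | $O(\rho_d\sqrt T)$ | any set |
| **This paper** | $O(\sqrt T)$ | $O(w\log^{3/2}T)$ | any set |
| **This paper** | $O(\sqrt T)$ | $O\big(w\sqrt{\log(ed/w^2)}\,\log T\big)$ | any set |
| **This paper** | $O(\sqrt T)$ | $O(\log^2T)$ | simplex, any $d$ |

*Table 1: Bounds for convex costs and adversarial convex constraints, with $G=D=1$ and $w=w(\mathcal X)$.*

### 1.2 Our Contributions

1. We bound the CCV in terms of the Gaussian width while retaining the regret bound $2GD(\sqrt t+1)$ (Theorem 1).
2. We prove a matching lower bound over sets of given width, diameter and dimension (Theorem 3). In particular, the factor $\sqrt{\log(ed/w^2)}$ in Table 1 is necessary.
3. We show that our policy is optimal up to logarithmic factors on each fixed decision set once $T\ge d$ (Theorem 4).
4. On the probability simplex with $d\ge\ln^3T$, we determine the optimal CCV to be $\Theta(\log\min\{d,T\}\cdot\log T)$ (Theorems 2 and 3).

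Our policies use first-order feedback, but they store past constraints and need more computation than the policy of Sinha and Vaze.

## 2 The Constrained OCO (COCO) Problem

### 2.1 Assumptions

**Assumption 1 (Convexity).** The set $\mathcal X$ is compact and convex with Euclidean diameter at most $D$. All $f_t$ and $g_t$ are convex.

**Assumption 2 (Lipschitzness).** All $f_t$ and $g_t$ are $G$-Lipschitz, and the observed subgradients have Euclidean norm at most $G$.

**Assumption 3 (Feasibility).** $\mathcal X^\star\ne\emptyset$.

**Remarks.** Several constraints in one round can be merged by taking their maximum. By Jung's theorem, we may translate $\mathcal X$ so that $\|x\|^2\le D^2/2$ on $\mathcal X$. This does not change the width.

Fix $w\ge\max\{w(\mathcal X),D/3\}$. If $D$ is the exact diameter, we may take $w=w(\mathcal X)$, because a segment of length $D$ has width $D/\sqrt{2\pi}$. For $T\ge3$, define
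$$
n=\min\Big\{d,\frac T{\ln T}\Big\},\qquad \bar w=\min\{w,D\sqrt n\},\qquad \mathcal B=G\,\bar w\,\sqrt{\ln\frac{enD^2}{\bar w^2}}\;\ln T. \tag{1}
$$

Throughout, $K'\subseteq K$ denote nonempty closed convex subsets of $\mathcal X$. We write $\Pi_K$ for Euclidean projection, $h_K(\theta)=\max_{x\in K}\langle\theta,x\rangle$ for the support function, and $^*$ for convex conjugation.

### 2.2 Online Policy for COCO

The policy follows the regularized leader. Its regularizer depends on the set of actions not yet excluded, and it must increase when a new constraint cuts off the current action.

**Definition 1.** Let $S\ge D/4$ and $\epsilon\ge0$. A family of closed convex functions $\{\phi_K\}$ is an *$(S,\epsilon)$-regularizer* if the following hold.

- **(R1)** $0\le\phi_K\le S$ on $K$, and $\phi_K=+\infty$ outside $K$.
- **(R2)** For all $K'\subseteq K$, $\theta\in\partial\phi_K(x)$ and $y\in K'$,
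$$
\phi_{K'}(y)-\phi_K(x)-\langle\theta,y-x\rangle\ \ge\ \max\Big\{\frac S{D^2}\|y-x\|^2,\ \operatorname{dist}(x,K')-\epsilon\Big\}.
$$

> **Algorithm 1: Online policy for COCO**
>
> **Input:** an $(S,\epsilon)$-regularizer.
>
> **Initialization:** $K_0=\mathcal X$, $L_0=0$, $\Phi_0=1$. Write $\lambda_t=\frac{GD}S\big(\sqrt{t+1}+\Phi_t/2\big)$.
>
> **For** $t=1,\dots,T$:
> 1. Play $x_t\in\arg\min_x\{\langle L_{t-1},x\rangle+\lambda_{t-1}\phi_{K_{t-1}}(x)\}$.
> 2. Set $\ell_t=\nabla f_t(x_t)$ and $L_t=L_{t-1}+\ell_t$.
> 3. Set $K_t=\{y\in K_{t-1}:g_t(x_t)+\langle\nabla g_t(x_t),y-x_t\rangle\le0\}$.
> 4. Set $v_t=(g_t(x_t)/G-\epsilon)^+$ and $\Phi_t=\Phi_{t-1}\big(1+\frac{v_t}{4S}\big)$.

### 2.3 Design and Analysis of the Algorithm

#### 2.3.1 The Regret Decomposition Inequality

Convexity gives $\mathcal X^\star\subseteq K_t$. Step 3 gives $g_t(x_t)\le G\operatorname{dist}(x_t,K_t)$. Hence
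$$
v_t\le(\operatorname{dist}(x_t,K_t)-\epsilon)^+\le D\le4S. \tag{2}
$$

Let $F_t=\min_y\{\langle L_t,y\rangle+\lambda_t\phi_{K_t}(y)\}$. By optimality, $-L_{t-1}/\lambda_{t-1}\in\partial\phi_{K_{t-1}}(x_t)$. For this subgradient, the left side of (R2) is at least the average of $S\|y-x_t\|^2/D^2$ and $v_t$. Since $\lambda_t\ge\lambda_{t-1}$ and $\phi_{K_t}\ge0$, every $y\in K_t$ satisfies
$$
\langle L_t,y\rangle+\lambda_t\phi_{K_t}(y)\ge F_{t-1}+\langle\ell_t,y\rangle+\frac{\lambda_{t-1}S}{2D^2}\|y-x_t\|^2+\frac{\lambda_{t-1}v_t}2 .
$$
The two summands in the definition of $\lambda_{t-1}$ give, respectively,
$$
\langle\ell_t,y-x_t\rangle+\frac{\lambda_{t-1}S}{2D^2}\|y-x_t\|^2\ge-\frac{GD}{2\sqrt t},\qquad \frac{\lambda_{t-1}v_t}2\ge GD(\Phi_t-\Phi_{t-1}).
$$
Minimizing over $y$, summing over rounds and using $F_0\ge0$, we get
$$
F_t\ge\sum_{i\le t}\langle\ell_i,x_i\rangle-GD\sqrt t+GD(\Phi_t-1).
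$$
By (R1), we also have $F_t\le\langle L_t,x^\star\rangle+GD(\sqrt{t+1}+\Phi_t/2)$ for every $x^\star\in\mathcal X^\star$. Therefore
$$
\sum_{i\le t}\langle\ell_i,x_i-x^\star\rangle+\frac{GD}2\Phi_t\le2GD(\sqrt t+1). \tag{3}
$$

The sum in (3) bounds the regret against $x^\star$ from above. It is also at least $-GDt$, so $\Phi_T\le10T$. Since $1+z\ge2^z$ on $[0,1]$, (2) gives $\sum_tv_t\le4S\log_2\Phi_T$. We have proved the following.

**Proposition 1.** *With an $(S,\epsilon)$-regularizer, Algorithm 1 satisfies*
$$
\mathrm{Regret}_t\le2GD(\sqrt t+1)\quad\forall t\le T,\qquad \mathrm{CCV}_T\le4GS\log_2(10T)+G\epsilon T .
$$

#### 2.3.2 Defining the Regularizers

We build regularizers by conjugating smoothed support functions. Suppose that $\{\Psi_K\}$ are differentiable convex functions on $\mathbb R^d$ with
$$
\Psi_{K'}\le\Psi_K,\qquad h_K-\alpha\le\Psi_K\le h_K+\beta .
$$
Then $\Psi_K^*$ is infinite outside $K$ and takes values in $[-\beta,\alpha]$ on $K$. If $\theta\in\partial\Psi_K^*(x)$, then $x=\nabla\Psi_K(\theta)$, and Fenchel's inequality gives
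$$
\Psi_{K'}^*(y)-\Psi_K^*(x)-\langle\theta,y-x\rangle\ge\Psi_K(\theta)-\Psi_{K'}(\theta)\ge0. \tag{4}
$$
So we need a smoothing that drops whenever its gradient is cut off. We use one for deep cuts and another for shallow cuts.

**Deep cuts.** For $s>0$ and $\tau\ge1$, define
$$
\Psi_K(\theta)=\mathbb E\max_{x\in K}\Big\{\langle\theta+\tau Z,x\rangle-\frac{\|x\|^2}{2s}\Big\}.\tag{5}
$$
Its gradient $\mathbb E\,\Pi_K(s\theta+s\tau Z)$ is $s$-Lipschitz, so $\Psi_K^*$ is $1/s$-strongly convex. Since $\Psi_{K'}^*\ge\Psi_K^*$, the left side of (4) is also at least $\|y-x\|^2/(2s)$ for this family.

**Lemma 1.** *We have $h_K-D^2/(4s)\le\Psi_K\le h_K+\tau w(\mathcal X)$. Moreover, for every $\theta$,*
$$
\operatorname{dist}(\nabla\Psi_K(\theta),K')\le3\big(\Psi_K(\theta)-\Psi_{K'}(\theta)\big)+\frac s4e^{-\tau^2/2}.
$$

*Proof.* For the lower bound on $\Psi_K$, insert a maximizer of $\langle\theta,\cdot\rangle$ in (5). For the upper bound, drop the quadratic term and split the maximum.

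Let $\Delta(z)$ be the maximum in (5) over $K$ minus the maximum over $K'$, both at $Z=z$. Let $u(z)$ be the corresponding difference of maximizers. Danskin's theorem and strong concavity give
$$
\nabla\Delta=\tau u,\qquad\Delta\ge\frac{\|u\|^2}{2s}. \tag{6}
$$

Fix a unit vector $a$ and put $N=\langle a,Z\rangle$. Let $\chi$ equal $1$ on $(-\infty,\tau]$, equal $0$ on $[\tau+1,\infty)$, and be linear in between. Since $\tau\ge1$, we have $r\chi(r)\le\tau$ for all real $r$. Gaussian integration by parts in the direction $a$ yields
$$
\mathbb E[\chi(N)\langle a,u\rangle]=\frac1\tau\,\mathbb E\big[(N\chi(N)-\chi'(N))\Delta\big]\le\frac{\tau+1}\tau\,\mathbb E\Delta\le2\,\mathbb E\Delta .
$$
By (6), $\|u\|\le\Delta+s/2$. Hence
$$
\mathbb E[(1-\chi(N))\langle a,u\rangle]\le\mathbb E\Delta+\frac s2\,\mathbb P(N>\tau).
$$
Adding these bounds and maximizing over $a$ gives
$$
\|\mathbb Eu\|\le3\,\mathbb E\Delta+\frac s4e^{-\tau^2/2}. \tag{7}
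$$
Finally, $\mathbb Eu=\nabla\Psi_K(\theta)-\nabla\Psi_{K'}(\theta)$ and $\nabla\Psi_{K'}(\theta)\in K'$. ∎

**Shallow cuts.** For $\sigma>0$, define
$$
\Gamma_{K,\sigma}(\theta)=\sigma\ln\int_{\mathbb R^d}\frac{e^{-U_K(z)}\,dz}{(2\pi\sigma^2)^{d/2}},\qquad U_K(z)=\min_{x\in K}\Big\{\frac{\|z-x\|^2}{2\sigma^2}-\frac{\langle\theta,x\rangle}\sigma\Big\}.
$$
The minimizer is $p(z)=\Pi_K(z+\sigma\theta)$. The function $U_K$ is convex in $z$ and concave in $\theta$. Thus the probability density $\nu\propto e^{-U_K}$ is log-concave, and $\Gamma_{K,\sigma}$ is convex with gradient $\mathbb E_\nu\, p(z)$. Clearly $\Gamma_{K',\sigma}\le\Gamma_{K,\sigma}$.

**Lemma 2.** *We have*
$$
0\le\Gamma_{K,\sigma}-h_K\le\frac{\sigma d}2\Big(1+\ln\Big(1+\frac{2w(\mathcal X)^2}{d^2\sigma^2}\Big)\Big).
$$
*If $\operatorname{dist}(\nabla\Gamma_{K,\sigma}(\theta),K')\ge5\sigma$, then $\Gamma_{K,\sigma}(\theta)-\Gamma_{K',\sigma}(\theta)\ge\sigma/5$.*

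*Proof.* The lower bound follows by inserting a maximizer of $\langle\theta,\cdot\rangle$ in $U_K$. For the upper bound, note that
$$
U_K(z)\ge\frac{\operatorname{dist}(z,\mathcal X)^2}{2\sigma^2}-\frac{h_K(\theta)}\sigma .
$$
Let $B$ be the unit ball and put $R=w(\mathcal X)/\mathbb E\|Z\|$, so that $R^2\le2w(\mathcal X)^2/d$. Urysohn's inequality says that a ball has the largest volume among convex bodies of given width. Hence $\operatorname{vol}(\mathcal X+rB)\le\operatorname{vol}((R+r)B)$ for all $r>0$. By the layer-cake formula, replacing $\mathcal X$ by $RB$ can only increase $\int e^{-\operatorname{dist}(z,\mathcal X)^2/2\sigma^2}dz$. Cauchy–Schwarz gives
$$
\|z\|^2\le(\operatorname{dist}(z,RB)+R)^2\le\Big(\sigma^2+\frac{R^2}d\Big)\Big(\frac{\operatorname{dist}(z,RB)^2}{\sigma^2}+d\Big).
$$
The integral, divided by $(2\pi\sigma^2)^{d/2}$, is therefore at most $e^{d/2}(1+R^2/(d\sigma^2))^{d/2}$. This proves the first claim.

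For the second claim, put $m=\mathbb E_\nu\, p$. Choose a unit vector $a$ with $\langle a,y-m\rangle\le-5\sigma$ for all $y\in K'$. We have $\nabla U_K(z)=(z-p(z))/\sigma^2$, the map $z\mapsto z-p(z)$ is $1$-Lipschitz, and $\nu$ has Gaussian tails. Integration by parts gives
$$
\mathbb E_\nu\nabla U_K=0,\qquad\mathbb E_\nu(\partial_aU_K)^2=\mathbb E_\nu\,\partial_a^2U_K\le\sigma^{-2}.
$$
Equivalently, $\mathbb E_\nu z=m$ and $\mathbb E_\nu\langle a,z-p(z)\rangle^2\le\sigma^2$.

A real log-concave variable is at least its mean with probability at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007). Combining this with Chebyshev's inequality, the event
$$
\langle a,z-m\rangle\ge0\quad\text{and}\quad\langle a,z-p(z)\rangle\le3\sigma
$$
has probability at least $1/e-1/9>1/4$. On this event, $\operatorname{dist}(p(z),K')\ge2\sigma$. Strong convexity gives $U_{K'}(z)\ge U_K(z)+\operatorname{dist}(p(z),K')^2/(2\sigma^2)$ for every $z$. Consequently,
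$$
\frac{\int e^{-U_{K'}}}{\int e^{-U_K}}\le1-\frac{1-e^{-2}}4\le e^{-1/5}.\qquad∎
$$

#### 2.3.3 Performance Analysis

Put $\tau=\sqrt{2\ln(enD^2/\bar w^2)}$. In the first two cases below, $\bar w\ge w(\mathcal X)$ and $S\ge6\tau\bar w$, and we set $s=3D^2/(2S)$. Then
$$
\frac3{2s}=\frac S{D^2},\qquad\frac{3D^2}{4s}=\frac S2,\qquad\frac s4e^{-\tau^2/2}\le\frac{\bar w}n. \tag{8}
$$

**Case 1: $n=T/\ln T$ and $w\le D\sqrt n$.** Take
$$
\phi_K=3\Psi_K^*+\frac S2,\qquad S=6\tau w,\qquad\epsilon=\frac wn .
$$
Lemma 1, (4), (8) and the strong convexity of $\Psi_K^*$ give (R1) and (R2). Here $\epsilon T=w\ln T$.

**Case 2: $n=d$.** Since $w(\mathcal X)\le D\sqrt d$, we indeed have $\bar w\ge w(\mathcal X)$. Let $\sigma_j=2^{-j}\bar w/(5d)$ for $0\le j\le j_T=\lceil\log_2T\rceil$. Take
$$
\phi_K=3\Psi_K^*+50\sum_{j=0}^{j_T}\Gamma_{K,\sigma_j}^*+\frac S2,\qquad S=(6\tau+128)\bar w,\qquad\epsilon=5\sigma_{j_T}\le\frac{\bar w}T .
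$$
By Lemma 2, the middle term is nonpositive on $K$, and its absolute value is at most
$$
10\bar w\sum_{j\ge0}2^{-j}\,\frac{1+\ln(1+50\cdot4^j)}2\le10\bar w\sum_{j\ge0}2^{-j}(2.5+0.7j)=64\bar w .
$$
Together with Lemma 1 and (8), this gives (R1).

All the summands have domain $K$, so every subgradient of $\phi_K$ splits into subgradients of the summands (Rockafellar, 1970, Theorem 23.8). The left side of (R2) splits accordingly, and each part is nonnegative by (4).

Write $\delta=\operatorname{dist}(x,K')$. The part from $3\Psi_K^*$ is at least $S\|y-x\|^2/D^2$, and also at least $(\delta-\bar w/d)^+$. If $\delta<\epsilon$, this already proves (R2). Otherwise, let $j$ be the smallest index with $5\sigma_j\le\delta$. By Lemma 2, its part is at least
$$
10\sigma_j\ge\min\{\delta,\bar w/d\}.
$$
The two parts sum to at least $\delta$, which proves (R2).

**Case 3: $n=T/\ln T$ and $w>D\sqrt n$.** No smoothing is needed. Take $\phi_K(x)=S\|x\|^2/D^2$ on $K$, with $S=D\sqrt n=\bar w$ and $\epsilon=D^2/(4S)$. Property (R1) is immediate, and (R2) follows from $Sr^2/D^2\ge r-\epsilon$. Here $\epsilon T=\frac14\bar w\ln T$.

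In every case, $S=O(\tau\bar w)$ and $\epsilon T=O(\bar w\ln T)$. Proposition 1 now gives our main result.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 with the regularizer above satisfies, for every $T\ge3$,*
$$
\mathrm{Regret}_t\le2GD(\sqrt t+1)\quad\forall t\le T,\qquad \mathrm{CCV}_T\le C\,\mathcal B=C\,G\,\bar w\sqrt{\ln\frac{enD^2}{\bar w^2}}\;\ln T,
$$
*where $C$ is a universal constant. In particular, $\mathrm{CCV}_T=O\big(Gw\sqrt{\log(2\min\{d,T\})}\,\log T\big)$.*

**Remarks.** The quantity $\mathcal B$ is nondecreasing in $\bar w$, and $\bar w\le D\sqrt n$. Hence it never exceeds the order of the bound of Sinha and Vaze.

Cases 1 and 3 do not use the dimension. We may therefore always run them with $n=T/\ln T$, which gives $O(Gw\log^{3/2}T)$ CCV. In Case 1, the action has the closed form
$$
x_t=\mathbb E\,\Pi_{K_{t-1}}\Big(\frac{D^2}{4w}Z-\frac{D}{G(2\sqrt t+\Phi_{t-1})}L_{t-1}\Big). \tag{9}
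$$

This policy can be implemented by sampling. By McDiarmid's inequality, an average $\hat x_t$ of $O(T^2\log(T/\xi))$ independent projections is within $D/T$ of (9) on all rounds with probability at least $1-\xi$. Play $\hat x_t$, take the feedback there, and add $D/T$ to $\epsilon$ in Step 4. Then (2) and (3) still hold for the exact points $x_t$, and each bound in Proposition 1 increases by at most $GD$. We make no running-time claim for Case 2.

#### 2.3.4 The Probability Simplex and the $\ell_1$ Ball

The width of the simplex grows like $\sqrt{\log d}$. Clipping the noise removes even this dependence.

**Theorem 2.** *Suppose that $\mathcal X$ lies in the unit $\ell_1$ ball of $\mathbb R^d$, and take $D=2$. Under Assumptions 1–3, Algorithm 1 with a suitable regularizer has the regret bound of Theorem 1 and*
$$
\mathrm{CCV}_T=O\big(G\log(2\min\{d,T\})\log T\big).
$$

*Proof.* For $d\le T$, apply Theorem 1 with $w=\sqrt{2\ln(2d)}$.

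For $d>T$, no translation is needed, since $\|x\|\le1$. In (5), clip each coordinate of $Z$ to $[-b,b]$. Set
$$
b=2\sqrt{\ln T},\qquad\tau=\sqrt{2\ln T},\qquad S=6\tau b,\qquad s=\frac{3D^2}{2S}\le1 .
$$
The clipped noise is centred, so $h_K-D^2/(4s)\le\Psi_K\le h_K+\tau b$. Strong convexity of $\Psi_K^*$ is unaffected.

In the proof of Lemma 1, put $\tilde u_i=u_i\mathbf 1\{|Z_i|<b\}$. Both relations in (6) hold almost everywhere with $\tilde u$ in place of $u$, so (7) bounds $\|\mathbb E\tilde u\|$. The remainder $r=\mathbb E(u-\tilde u)$ satisfies $\|r\|_1\le2$ and $\|r\|_\infty\le2e^{-b^2/2}$. Hence
$$
\|r\|\le\sqrt{\|r\|_1\|r\|_\infty}\le2/T .
$$
It follows that $3\Psi_K^*+S/2$ is an $(S,3/T)$-regularizer with $S=O(\log T)$. Apply Proposition 1. ∎

### 2.4 Lower Bounds

The following bounds hold even if the policy observes the whole of $f_t$ and $g_t$ after each round. They also hold in expectation for randomized policies. Indeed, replacing each action by its mean on the given input yields a deterministic policy that, by convexity, does no worse.

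**Theorem 3.** *There are universal constants $c>0$ and $T_0$ such that the following hold for $T\ge T_0$ and $d\ge\ln^3T$.*

*(a) For every $D>0$ and $w\ge D/3$, there is a compact convex set in $\mathbb R^d$ of diameter at most $D$ and width at most $w$ on which every policy that guarantees $\mathrm{Regret}_T\le GD\,T^{2/3}$ has worst-case $\mathrm{CCV}_T\ge c\,\mathcal B$.*

*(b) On the probability simplex in $\mathbb R^d$, every policy that guarantees $\mathrm{Regret}_T\le G\,T^{2/3}$ has worst-case $\mathrm{CCV}_T\ge c\,G\ln(\min\{d,T\})\ln T$.*

Thus Theorems 1 and 2 are optimal up to constants, even when much larger regret is allowed. The next bound applies to every decision set.

**Theorem 4.** *There is a universal constant $c>0$ such that, for every compact convex $\mathcal X\subset\mathbb R^d$ and every $T\ge d$, every policy has worst-case*
$$
\mathrm{CCV}_T\ge\frac{c\,G\,w(\mathcal X)}{\ln^2(2d)},
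$$
*even when all costs are zero.*

For $T\ge d$, Theorem 1 is therefore within a factor $O(\log^{5/2}(2d)\log T)$ of the best policy designed for $\mathcal X$, including policies that ignore regret. Some restriction on $T$ is needed, as Theorem 2 shows when $d\to\infty$. Both proofs are in the Appendix.

## 3 Conclusion

We determined the optimal CCV in terms of the Gaussian width, diameter, dimension and horizon for $d\ge\ln^3T$, while preserving the regret bound of Sinha and Vaze. For a general individual set, our upper and lower bounds still differ by logarithmic factors. It would be interesting to remove the factor $\ln^2(2d)$ from Theorem 4, and to reduce the number of projections needed to implement (9).

## References

- J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. COLT, 2014.
- H. Balasundaram, K. K. Mahendran and R. Vaze. Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization. arXiv:2603.20671, 2026.
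- A. Borodin, N. Linial and M. Saks. An optimal on-line algorithm for metrical task system. *J. ACM*, 1992.
- S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.
- Z. Chen, Y. Liang and X. Wang. Chasing nested convex bodies optimally. arXiv:2612.21049, 2026.
- H. Guo, X. Liu, H. Wei and L. Ying. Online convex optimization with hard constraints: towards the best of two worlds and beyond. NeurIPS, 2022.
- H. Hadwiger. Das Wills'sche Funktional. *Monatsh. Math.*, 1975.
- N. Immorlica, K. A. Sankararaman, R. Schapire and A. Slivkins. Adversarial bandits with knapsacks. FOCS, 2019.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- D. Martínez-Rubio and C. Guzmán, 2026. Reference [MG26] in Chen et al. (2026), Section 1.2.
- E. Milman. On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. arXiv:1402.0209, 2014.
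- V. D. Milman and G. Pisier. Gaussian processes and mixed volumes. *Ann. Probab.*, 1987.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- D. Sarkar and A. Chakrabartty. Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074, 2026.
- D. Sarkar and A. Sinha. Improved guarantees for constrained online convex optimization via self-contraction. Preprint, 2026.
- A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS, 2024. arXiv:2310.18955.
- A. Sinha and R. Vaze. Beyond $\tilde O(\sqrt T)$ constraint violation for online convex optimization with adversarial constraints. 2025.
- R. Vaze and A. Sinha. $O(\sqrt T)$ static regret and instance dependent constraint violation for constrained online convex optimization. 2025.

## A Appendix

### A.1 Proof of Theorem 3

The adversary works in phases with geometrically increasing costs, and stops if the policy falls behind. Similar stopping arguments appear in Immorlica et al. (2019) and Sarkar and Chakrabartty (2026). Within a phase, it deletes the heaviest coordinate of a simplex, as in the harmonic lower bound of Borodin et al. (1992). To get the right dependence on the dimension, we let distant phases share coordinates.

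**Action space.** Let $J=\lfloor\frac1{10}\log_{16}T\rfloor$ and $L=\lfloor T/J\rfloor$. Take integers $k\ge1$ and $q\ge2$, put $m=\min\{J,q+1\}$, and suppose that
$$
4kq^2\le L,\qquad\text{and either }k\ge J\text{ or }m=J. \tag{10}
$$
Let $\mathcal Y$ consist of all nonnegative $(p,y)\in\mathbb R^J\times\mathbb R^{m\times k\times q}$ such that
$$
\sum_lp_l\le1,\qquad\sum_{i=1}^qy_{r,b,i}=\frac1{\sqrt k}\sum_{l\equiv r\ (\mathrm{mod}\ m)}p_l\quad\text{for all }r\in[m],\ b\in[k].
$$
We call $r$ a *group* and $b$ a *block*.

Each block has total mass at most $k^{-1/2}$, so $\|p\|,\|y\|\le1$. Since all coordinates are nonnegative, $\mathcal Y$ has diameter at most $2$. We have $mq+1\le q^3$, and (10) gives $J+1\le q^{2k}$. The usual bound on Gaussian maxima yields
$$
w(\mathcal Y)\le\sqrt{2\ln(J+1)}+\sqrt{2k\ln(mq+1)}\le5\sqrt{k\ln q}. \tag{11}
$$

**Lemma 3.** *For $T\ge T_0$ and every deterministic policy on $\mathcal Y$, there is a feasible input on which*
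$$
\mathrm{Regret}_T>T^{3/4}\qquad\text{or}\qquad\mathrm{CCV}_T\ge\tfrac1{32}J\sqrt k\ln q .
$$
*Its costs depend only on $p$ and are $T^{-1/10}$-Lipschitz. Its constraints are $1$-Lipschitz, and depend only on $y$ when $m=J$.*

*Proof.* **Input.** There are $J$ phases of $L$ rounds each. Unspecified functions are zero. Throughout phase $j$, the cost is $\gamma_jc_j$, where
$$
c_j=1-p_j+\sum_{l>j}2^{l-j}p_l\ge0,\qquad\gamma_j=\tfrac12T^{-1/10}16^{j-J}.
$$
Its Lipschitz constant is at most $\gamma_j2^{J-j+1}\le T^{-1/10}$.

Phase $j$ uses the group $r\equiv j\pmod m$ and constraints of the form
$$
g_{b,i}=\frac12\Big(y_{r,b,i}-\frac1{\sqrt k}\sum_{l\ge j+m}p_l\Big).
$$
These are $1$-Lipschitz by (10), and the origin satisfies all of them.

Call a round *good* if the policy's action has $c_j\le1/2$. On a good round, $p_j\ge1/2$, so every block has mass at least $1/(2\sqrt k)$ in group $r$. Also, $\sum_{l\ge j+m}p_l\le1/(8q)$. Indeed, this sum is empty when $m=J$, and otherwise it is at most $2^{-m-1}=2^{-q-2}$.

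At the start of the phase, declare every coordinate of group $r$ *alive*. On each good round, choose a block $b$ with $a\ge2$ alive coordinates, if one exists, and act as follows.

- *Repeat.* If its dead coordinates carry mass at least $1/(4\sqrt k)$, present $g_{b,i}$ for the heaviest dead $i$. The violation is at least $1/(16q\sqrt k)$.
- *Delete.* Otherwise, present $g_{b,i}$ for the heaviest alive $i$, and declare it dead. The violation is at least $1/(16a\sqrt k)$.

If a phase ends with fewer than $L/2$ good rounds, the adversary stops.

**If the adversary stops after phase $j$.** Define a comparator by setting $p=e_j$ and placing mass $k^{-1/2}$ on one alive coordinate of each block in group $r$. It satisfies the constraints of phase $j$. It also satisfies those of every earlier phase $j'$. Either that phase used another group, on which the comparator vanishes, or $j\ge j'+m$, in which case the sum in the constraint equals $1$.

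The comparator's total cost is at most
$$
L\gamma_j\sum_{i\ge1}(1+2^i)16^{-i}=\tfrac{22}{105}L\gamma_j .
$$
The policy pays more than $L\gamma_j/4$. Its regret therefore exceeds $L\gamma_j/25\ge LT^{-1/5}/50$, which is larger than $T^{3/4}$ for large $T$.

**If the adversary never stops.** Each phase has at least $2kq^2$ good rounds and fewer than $kq$ deletions. If every block is reduced to one alive coordinate, the phase contributes violation at least
$$
\frac{\sqrt k}{16}\sum_{a=2}^q\frac1a\ge\frac{\sqrt k}{32}\ln q .
$$
Otherwise, the phase contains at least $kq^2$ repeats, which contribute at least $q\sqrt k/16$. Summing over the phases proves the lemma. ∎

**Part (a).** Put $\kappa=\bar w^2/D^2\in[1/9,n]$, and choose
$$
k=\lceil\kappa/32\rceil,\qquad q=\big\lfloor\sqrt{n/(4k)}\big\rfloor,\qquad\rho=\frac{\bar w}{14\sqrt{k\ln q}} .
$$
For large $T$, we have $n\ge\ln^3T\ge\max\{32,4J^3\}$. Hence $\kappa/32\le k\le\min\{9\kappa,n/16\}$, $q\ge2$, and $4kq^2\le n\le L$. If $k<J$, then $(q+1)^2>n/(4J)\ge J^2$, so $m=J$. This verifies (10).

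The set $\rho\mathcal Y$ uses $J+mkq\le J+n/2\le d$ coordinates. Its diameter is at most $2\rho\le D$, and its width is at most $w$ by (11).

Replace each function $f$ in Lemma 3 by $G\rho f(\cdot/\rho)$. Since $\rho\ge D/(42\sqrt{\ln T})$, we have $G\rho T^{3/4}>GD\,T^{2/3}$ for large $T$. The regret guarantee thus excludes the first alternative of the lemma, and
$$
\mathrm{CCV}_T\ge\frac{G\rho J\sqrt k\ln q}{32}=\frac{G\bar wJ\sqrt{\ln q}}{448}.
$$
Finally, $en/\kappa\le36e(q+1)^2\le q^{10}$ and $J=\Omega(\ln T)$, so this is $\Omega(\mathcal B)$.

**Part (b).** Take $k=1$ and $q=\lfloor\min\{\sqrt d,T^{1/5}\}\rfloor$. For large $T$, we have $m=J$ and $Jq<d$, and (10) holds. Map the simplex onto $\mathcal Y$ by taking its first $Jq$ coordinates as $y$ and setting $p_l=\sum_iy_{l,1,i}$.

The map to $p$ is $\sqrt q$-Lipschitz, and $\sqrt q\le T^{1/10}$. Hence all the functions in Lemma 3 pull back to $1$-Lipschitz functions on the simplex. Multiplying them by $G$ gives
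$$
\mathrm{CCV}_T\ge\tfrac1{32}GJ\ln q=\Omega\big(G\ln(\min\{d,T\})\ln T\big).\qquad∎
$$

### A.2 Proof of Theorem 4

We use two published inequalities. The first is the Rogers–Shephard inequality: $\operatorname{vol}_k(A-A)\le4^k\operatorname{vol}_k(A)$ for every convex body $A\subset\mathbb R^k$. The second is due to Milman and Pisier (1987); see Theorem 1.5 and inequality (2.8) of E. Milman (2014). For every origin-symmetric convex body $A\subset\mathbb R^d$,
$$
w(A)\le C\sum_{k=1}^d\frac{\ln(1+k)}{\sqrt k}\ \sup_{\dim E=k}\Big(\frac{\operatorname{vol}_k(\Pi_EA)}{\operatorname{vol}_k(B_2^k)}\Big)^{1/k}. \tag{12}
$$
Here $C$ is universal, $E$ ranges over linear subspaces, and $B_2^k$ is the Euclidean unit ball.

Passing to the affine hull, we may assume that $\mathcal X$ has nonempty interior. Suppose that a deterministic policy guarantees $\mathrm{CCV}_T\le GV$. Fix a $k$-dimensional subspace $E$, and identify it with $\mathbb R^k$ through an orthonormal basis $e_1,\dots,e_k$.

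For $u\in\Pi_E\mathcal X$, present the constraints $g_i(x)=G|\langle e_i,x\rangle-u_i|$ on rounds $i\le k$, and zero afterwards. This input is feasible. The number $z_i=\langle e_i,x_i\rangle$ depends only on $u_1,\dots,u_{i-1}$, and $\sum_i|u_i-z_i|\le V$.

For $\eta>0$, consider the map
$$
u\mapsto\big(u_i/\eta-\lfloor z_i/\eta\rfloor\big)_{i\le k}\qquad\text{on }\eta\mathbb Z^k\cap\Pi_E\mathcal X .
$$
It is injective, because $u$ can be recovered one coordinate at a time. Its values are integer vectors of $\ell_1$ norm at most $V/\eta+k$. Counting lattice points and letting $\eta\to0$ gives
$$
\operatorname{vol}_k(\Pi_E\mathcal X)\le\frac{(2V)^k}{k!}\le\Big(\frac{2eV}k\Big)^k .
$$

Apply (12) to $A=\mathcal X-\mathcal X$. By Rogers–Shephard and the bound $\operatorname{vol}_k(B_2^k)\ge(2/\sqrt k)^k$, the $k$-th supremum is at most $4eV/\sqrt k$. Therefore
$$
2w(\mathcal X)=w(A)\le4eCV\sum_{k=1}^d\frac{\ln(1+k)}k=O\big(V\ln^2(2d)\big).\qquad∎
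$$
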